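# Optimal Haar Thresholding under Maximum Error: An Output-Sensitive Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Haar synopsis of a signal on $N$ points retains some terms of its Haar expansion, unchanged, and discards the rest. Given an importance for each point, one wants the smallest synopsis whose weighted error stays within a given bound at every point. To our knowledge, the best worst-case time for this problem has been $O(N^2/\log N)$ since 2004.

We ask how the time depends on the size $B^*$ of the answer. We give a deterministic exact algorithm, for arbitrary importances, that uses
$$O\big(N\cdot\min\{\sqrt{B^*\log B^*},\ N^{1/3}\}\big)$$
arithmetic operations. We also prove a matching lower bound, assuming that Orthogonal Vectors for $n$ vectors of dimension $d$ has no $n^{2-\varepsilon}d^{O(1)}$ time algorithm. Under this assumption, for every $0<\beta\le1$, the instances with $B^*\le N^\beta$ have time exponent exactly $1+\min\{\beta/2,1/3\}$, even when the importance is uniform.

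## 1 Introduction

Let $\mathbf A\in\mathbb R^N$ be a signal, with $N$ a power of 2, and let $\{\psi_i\}$ be the orthonormal Haar basis. A set $\Lambda$ of basis vectors defines the *synopsis*
$$\mathbf R=\sum_{i\in\Lambda}\langle\mathbf A,\psi_i\rangle\psi_i .$$
Each point $j$ has an *importance* $\pi[j]\ge0$. In his study of nonuniform sparse approximation, Muthukrishnan [11] considered the following problem, which he called the dual problem.

**Problem 1** *Given $\mathbf A$, $\pi$ and $\delta\ge0$, find a smallest $\Lambda$ such that $\max_j\pi[j]\,|\mathbf R[j]-\mathbf A[j]|\le\delta$. Denote its size by $B^*$.*

He combined an *external search*, over the wavelets above a dyadic interval, with an *internal search*, over those inside it. Balancing the two gave running times $O(N^2/\log N)$ and $O(N^{2-2/(B^*+1)}B^*)$. The second bound suggests that small synopses are easier to find. However, its polynomial saving disappears as soon as $B^*$ grows with $N$.

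This raises the question of how the exponent of Problem 1 really depends on the size of its answer. We determine that dependence, with the lower bound resting on a hardness assumption. Our results are as follows. (Inside time bounds, $B^*$ and $B$ are read as 2 when they are smaller.)

1. Problem 1 can be solved in $O(N^{4/3})$ time for every $\pi$ and every $B^*$ (Theorem 1).

2. It can also be solved in $O(N\sqrt{B^*\log B^*})$ time (Theorem 2). This is $N^{1+o(1)}$ whenever $B^*=N^{o(1)}$.

3. Assume the Formula-Pair hypothesis of Section 2.3, which follows from the Orthogonal Vectors hypothesis. Then for $0<\beta\le2/3$ and $\varepsilon>0$, no algorithm solves the instances with $B^*\le N^\beta$ in $O(N^{1+\beta/2-\varepsilon})$ time (Theorem 3). This holds for uniform importance and integer signals bounded by $N$.

4. For integer inputs of polynomial magnitude, the same upper and conditional lower exponents hold for minimizing the maximum error with a given budget of $B$ terms (Theorem 4).

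So, under the hypothesis, the cost per point grows like $\sqrt{B^*}$ until $B^*=N^{2/3}$ and then stops growing.

The algorithms change both searches. The internal search computes the optimum inside an interval as a step function of the value it inherits from above. The external search raises lower bounds only on demand. We show that it then visits $O(2^tB^*)$ of the roughly $4^t$ subproblems at depth $t$. The lower bound shows that an interval of length about $m$ can test any one of $m^2$ pairs of strings, selected by its ancestors, while retaining very few terms.

Section 2 gives background and earlier work. Section 3 contains the algorithms and Section 4 the lower bound. Section 5 treats fixed budgets, and Section 6 lists open problems.

## 2 Background

### 2.1 Haar synopses

For a dyadic interval $I$ with $|I|\ge2$, let $I_L$ and $I_R$ be its halves. Let $\chi_I$ equal $-1$ on $I_L$, $+1$ on $I_R$, and $0$ elsewhere. The Haar expansion is
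$$\mathbf A=\mu\mathbf 1+\sum_Ic_I\chi_I,$$
where $\mu$ is the mean of $\mathbf A$ and $c_I=\langle\mathbf A,\chi_I\rangle/|I|$. A synopsis is the sum of a subset of these $N$ terms. All coefficients can be computed in $O(N)$ time.

Our upper bounds count arithmetic operations and comparisons. For inputs of $O(\log N)$ bits, all intermediate numbers are rationals of $O(\log N)$ bits. The bounds then hold on the word RAM, which is the model for the lower bound. Logarithms are binary.

### 2.2 The basic recurrence

Let $T_j=\{t:\pi[j]\,|t-\mathbf A[j]|\le\delta\}$. This is a closed interval or all of $\mathbb R$. The retained terms above a dyadic interval $I$ contribute a constant $u$ on $I$, which we call the *incoming value*.

Let $b(I,u)$ be the least number of terms $c_J\chi_J$, $J\subseteq I$, that must be added to $u$ to bring every $j\in I$ into $T_j$. It is $\infty$ if this is impossible. For a single point, $b(\{j\},u)$ is $0$ on $T_j$ and $\infty$ elsewhere. For longer intervals, dropping or retaining the term of $I$ gives
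$$b(I,u)=\min\big\{\,b(I_L,u)+b(I_R,u),\ \ 1+b(I_L,u-c_I)+b(I_R,u+c_I)\,\big\}.\tag{1}$$
With $I_0=[0,N)$, we have
$$B^*=\min\{b(I_0,0),\ 1+b(I_0,\mu)\}.\tag{2}$$
This is the recurrence of [11], written with incoming values as in [6].

### 2.3 The hardness assumption

The following problem is from Abboud and Bringmann [1].

**Problem 2 (Formula-Pair)** *We are given two lists $X,Y$ of $n$ bit strings of length at most $\sigma$, and an AND/OR formula $\Phi$ with $\sigma$ leaves. Each leaf is a bit of one of two strings, possibly negated. Decide whether some pair in $X\times Y$ satisfies $\Phi$.*

The *Formula-Pair hypothesis* says that there is no $\varepsilon>0$ for which Problem 2 has a (possibly randomized) $n^{2-\varepsilon}\sigma^{O(1)}$ time algorithm. Each of the following assumptions implies it.

- Orthogonal Vectors has no $n^{2-\varepsilon}d^{O(1)}$ time algorithm. Orthogonality of $d$-bit vectors is a formula with $2d$ leaves.
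- Satisfiability of formulas with $k$ variables and size $\sigma$ has no $2^{(1-\varepsilon)k}\sigma^{O(1)}$ time algorithm. Here $X$ and $Y$ list the assignments to the two halves of the variables; see [1, 2].

Several fine-grained hypotheses, including the Strong Exponential Time Hypothesis, were reported refuted in 2026 (see the account in [4]). We use none of those, and we know of no refutation of either assumption above.

### 2.4 Motivation and earlier work

A synopsis that solves Problem 1 answers every point query with a guaranteed error. Importances inversely proportional to the magnitudes of the entries give relative error guarantees.

For a given budget $B$, Garofalakis and Kumar [5] minimized the maximum error in $O(N^2B\log B)$ time. Guha [6] improved this to $O(N^2)$ time and linear space. Karras, Sacharidis and Mamoulis [9] developed the approach of solving the budgeted problem by binary search over Problem 1. Much faster algorithms are known for *approximating* the optimum when the coefficients may take arbitrary values [7, 12]. We are not aware of an earlier exact algorithm for Problem 1 with worst-case exponent below 2, or of any polynomially superlinear lower bound.

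We borrow several general ideas. Section 3.1 is a meet-in-the-middle argument in the spirit of Horowitz and Sahni [8], within the framework of [11]. Section 3.2 uses a form of best-first search for additive AND/OR trees [10]; the point here is its worst-case analysis. Simulating a formula gate by gate, and capping unsuccessful gadgets at a common default cost, follows the reductions to sequence problems in [1, 2, 3].

## 3 Subquadratic Algorithms

Both algorithms have a parameter $m\le N$, a power of 2. Dyadic intervals of length $m$ are called *short*.

### 3.1 Synopses of any size

**Internal Search.** A short interval has $2^{m-1}$ subsets of terms. We avoid enumerating them by treating all incoming values at once. A *table* for $I$ is a sorted list of breakpoints such that $b(I,\cdot)$ is constant on each complementary open interval. It stores the values at the breakpoints and on those intervals.

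**Lemma 1** *Every dyadic $I$ has a table with at most $2|I|^2$ breakpoints. Tables for all $I$ with $|I|\le m$ can be built in $O(Nm)$ time. Given these tables, an optimal set of terms for a short $I$ and a given $u$ can be found in $O(m)$ time.*

**Proof.** A single point needs at most two breakpoints. Suppose $P_L$ and $P_R$ serve as breakpoint sets for the halves of $I$. By (1),
$$P_L\cup P_R\cup(P_L+c_I)\cup(P_R-c_I)$$
serves for $I$. Its size is at most $4\cdot2(|I|/2)^2=2|I|^2$.

Merging the four lists and evaluating (1) along the way takes $O(|I|^2)$ time. The intervals of length $s$ therefore cost $O(Ns)$ together, and these costs sum to $O(Nm)$.

To recover a solution, descend from $I$ and resolve each minimum in (1) by binary searches in the tables of the halves. This costs $\sum_s(m/s)\,O(\log 2s)=O(m)$, where $s$ ranges over powers of 2. ∎

**External Search.** For each $I$ with $|I|\ge m$, form the sorted list $V_I$ of its possible incoming values, with repetitions. The list of $I_0$ consists of $0$ and $\mu$. The list of $I_L$ is the merge of $V_I$ and $V_I-c_I$, and that of $I_R$ is the merge of $V_I$ and $V_I+c_I$. Keep pointers from each entry to the four entries it generates.

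At depth $t$ there are $2^t$ lists of length $2^{t+1}$, so this takes $O((N/m)^2)$ time.

**Putting Things Together.** For each short $I$, scan $V_I$ against the table of $I$, in $O(N/m+m^2)$ time. Then evaluate (1) upwards along the pointers and apply (2). The minimizing choices and Lemma 1 give the synopsis in $O(N)$ further time. The total is $O(Nm+(N/m)^2)$, and we take $m=\Theta(N^{1/3})$.

**Theorem 1** *Problem 1 can be solved deterministically in $O(N^{4/3})$ time for any $\pi$.*

### 3.2 Improved algorithm for small synopses

We first fix a cap $B\ge2$ and decide whether $B^*\le B$. The internal search is unchanged. We also compute the intervals $Z_I=\bigcap_{j\in I}T_j$ for all dyadic $I$, bottom-up in $O(N)$ time. They give a constant-time test:
$$b(I,u)=0\iff u\in Z_I.\tag{3}$$

**External Search.** Unfold (1) into a tree of *states* $s=(I,u)$, and write $b(s)=b(I,u)$. Equal pairs that occur at different places in the tree are different states. There are two roots, $(I_0,0)$ and $(I_0,\mu)$. A state whose interval is short is a leaf. Every other state has two *options*:

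- dropping, with fee 0 and children $(I_L,u)$ and $(I_R,u)$;
- retaining, with fee 1 and children $(I_L,u-c_I)$ and $(I_R,u+c_I)$.

States are created on demand. Each has a *label* $\ell(s)$ and is either *open* or *closed*. A new state is closed with label 0 if $u\in Z_I$. Otherwise it is open with label 1. The *price* of an option is its fee plus the current labels of its two children.

The following procedure is called only on open states.

> **Advance$(s)$.** Let $k=\ell(s)$.
>
> 1. If $s$ is a leaf, look up $b(s)$ in the table, set $\ell(s)=b(s)$, close $s$ and return.
> 2. Create the four children of $s$ if they do not yet exist.
> 3. For each option in turn, do the following. While its price is at most $k$ and it has an open child, call Advance on such a child. If its price is then still at most $k$, record this option, close $s$ and return.
> 4. Set $\ell(s)=k+1$.

**Lemma 2** *Every call terminates, and either closes its state or raises its label. Labels never decrease. At all times $\ell(s)\le b(s)$, with equality if $s$ is closed.*

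**Proof.** The invariant holds at creation by (3). We use induction on $|I|$, the case of a leaf being immediate.

Each iteration of the loop in step 3 closes a child or raises the price by at least 1, so the loop ends. If it ends with price at most $k$, both children are closed. The price is then the true cost of the option, so $b(s)\le k=\ell(s)\le b(s)$. If step 4 is reached, both prices exceed $k$. Since prices are lower bounds on true costs, $b(s)\ge k+1$. ∎

Advance each root until it is closed or its label exceeds $B$. By (2) and Lemma 2, this decides whether $B^*\le B$, and finds $B^*$ if so. To recover the synopsis, follow the recorded options, stop at states with label 0, and use Lemma 1 at the leaves. This takes $O(N)$ time.

The next lemma is the source of the speedup. A state has four children, but the two children of an option share their parent's allowance of calls.

**Lemma 3** *At most $2^{t+1}B$ calls are made on states at depth $t$.*

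**Proof.** Let $\kappa(s)$ be the label of $s$ at the start of the last call on $s$. Put $\kappa(s)=0$ if there is no such call. By Lemma 2, the calls on $s$ start at distinct positive integer labels, so there are at most $\kappa(s)$ of them.

Let $s_1,s_2$ be the children of one option of $s$. We claim that
$$\kappa(s_1)+\kappa(s_2)\le\kappa(s).$$
This is trivial if neither child is ever called. Otherwise, consider the start of the last call made on either child. At that moment $\ell(s_i)\ge\kappa(s_i)$ for both $i$, because labels never decrease. The loop condition gives $\ell(s_1)+\ell(s_2)\le k$, where $k\le\kappa(s)$ is the label at the start of the enclosing call on $s$. This proves the claim.

There are two options, so the sum of $\kappa$ over a level at most doubles from one level to the next. For the two roots it is at most $2B$. ∎

**Putting Things Together.** The leaves have depth $\log(N/m)$, so there are $O(NB/m)$ calls. Charge each loop iteration to the call it makes. Then a call costs $O(1)$, or $O(\log 2m)$ at a leaf. The total time is
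$$O\Big(Nm+\frac{NB}{m}\log 2m\Big).$$
For $B\le N$ and $m=\Theta(\sqrt{B\log B})$, this is $O(N\sqrt{B\log B})$.

Try $B=2,4,8,\dots$ while $B\le N^{2/3}/\log N$, and stop at the first success. The costs grow geometrically, so their sum is both $O(N\sqrt{B^*\log B^*})$ and $O(N^{4/3})$. If every attempt fails, use Theorem 1. In that case $B^*=\Omega(N^{2/3}/\log N)$, so $N^{4/3}=O(N\sqrt{B^*\log B^*})$.

**Theorem 2** *For any $\pi$, Problem 1 can be solved deterministically in time $O\big(N\cdot\min\{\sqrt{B^*\log B^*},\,N^{1/3}\}\big)$.*

## 4 A Matching Lower Bound

In this section $\pi\equiv1$. We will store two lists of $m$ strings in an interval of length about $m$. Its nearest $2\log m$ ancestors can send it any of $m^2$ incoming values, one for each pair of strings. A tree with that many levels has room for $m^2$ such intervals. Thus a signal of length about $m^3$ searches $m^4$ pairs.

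To match Theorem 2, its synopsis must have only about $m^2$ terms. So each interval has to read the incoming value while leaving almost all of its own terms unused. We build such intervals in a small programming language.

### 4.1 Programs

**Definition 1** *A* program *is a binary tree that computes a function $\mathbb Z\to\mathbb N\cup\{\infty\}$. Its leaves are tests and its internal nodes are or-gates and forks:*
$$\begin{aligned}
\mathrm{test}[a,a'](w)&=1\text{ if }a\le w\le a',\text{ and }\infty\text{ otherwise},\\
\mathrm{or}(f,g)(w)&=\min\{f(w),\ 1+g(w)\},\\
\mathrm{fork}_c(f,g)(w)&=\min\{f(w)+g(w),\ 1+f(w-c)+g(w+c)\}.
\end{aligned}$$
*Here $a\le a'$ and $c\ge0$ are integers. A single test has depth 0. A program has* magnitude *at most $W$ if $W$ bounds the absolute values of all test endpoints, and also the sum of the fork constants on every root-to-leaf path.*

Note that $\mathrm{fork}_0(f,g)=f+g$. Adding $\tau$ to all test endpoints of $f$ gives a program for $w\mapsto f(w-\tau)$. Multiplying all endpoints and fork constants by a positive integer $Q$ gives a program whose value at $Qw$ is $f(w)$.

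For an integer $K\ge1$, let $f^K$ be the function computed when a failed test costs $K$ instead of $\infty$. Induction on the tree gives $f^K\le f$ and $\min\{f^K,K\}=\min\{f,K\}$. Hence
$$f(w)\le K\ \Longrightarrow\ f^K(w)=f(w).\tag{4}$$

### 4.2 From programs to signals

A fork is exactly one step of (1). An or-gate needs more work, because its unused branch must cost nothing.

**Lemma 4** *Let $f$ have depth at most $h$ and magnitude at most $W$, where $W$ is a positive integer. Let $K$ be a power of 2 and $N=2^{h+3}K$. In $O(N)$ time one can construct an integer signal of length $N$ and an integer $\delta$, all of absolute value $O((h+1)W)$, such that*
$$f^K(0)\le B^*\le f(0).$$

**Proof.** *Coefficients.* Assign $[0,N)$ to the root of $f$. Assign the two halves of a node's interval to its two children. Write $I_g$ for the interval of node $g$. Put $M=3W$ and $\Gamma=(h+2)M$. Define $c_g$ to be $M$ for an or-gate, $c$ for $\mathrm{fork}_c$, and $\Gamma$ for a test. Let
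$$\mathbf A_0=\sum_gc_g\chi_{I_g}.$$

The *level* $\lambda(g)\in[0,h]$ is the number of or-gates at which the path from the root to $g$ goes right. Given an incoming value $u$, we say that:

- $g$ is *idle* if $-M-W\le u\le(\lambda(g)-1)M+W$;
- $g$ is *active with argument $w$* if $u=\lambda(g)M+w$ and $|w|$ is at most the sum of the fork constants strictly above $g$.

An active node has $|w|\le W$, and it is not idle because $M>2W$. The root, with $u=0$, is active with argument 0. The following rules come directly from the definitions.

(a) If an idle internal node drops its term, both children are idle.

(b) Let $\mathrm{fork}_c$ be active with argument $w$. Its children are active, with arguments $w,w$ if it drops its term and $w-c,\,w+c$ if it retains it.

(c) Let an or-gate be active with argument $w$. If it drops its term, the left child is active with argument $w$ and the right child is idle. If it retains its term, the left child is idle and the right child is active with argument $w$.

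*Windows.* Call the two halves of a test's interval its *blocks*. Each block consists of at least $K$ aligned quadruples of points. For $\mathrm{test}[a,a']$ at level $\lambda$, give the left and right blocks the respective *windows*
$$[\lambda M+a-\Gamma,\ (\lambda-1)M+W]\qquad\text{and}\qquad[-M-W,\ \lambda M+a'+\Gamma].$$
If the test drops its term, both blocks receive $u$. If it retains it, they receive $u-\Gamma$ and $u+\Gamma$. In each case we intersect the two resulting conditions on $u$, using $\Gamma=(h+2)M$. This gives one more rule.

(d) If a test drops its term, both blocks receive values in their windows exactly when the test is idle. If it retains its term, they do so exactly when $a\le u-\lambda M\le a'$.

*The signal.* The vector $\mathbf A_0$ is constant on each block. Let $V=O((h+1)W)$ be an integer that bounds its entries and all window endpoints in absolute value. Put $\delta=4V$. On a block with window $[p,q]$ where $\mathbf A_0=\theta$, let $\mathbf A$ repeat the quadruple
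$$(p+\delta,\ \ q-\delta,\ \ 2\theta-p,\ \ 2\theta-q).$$
A constant is within $\delta$ of all four entries exactly when it lies in $[p,q]$. The first two entries make this condition necessary, and $\delta=4V$ makes it sufficient.

Each quadruple has mean $\theta$. So $\mathbf A$ has mean 0, and it has the same coefficients as $\mathbf A_0$ on all intervals of length at least 8. Every nonzero Haar term of $\mathbf A$ is therefore either some $c_g\chi_{I_g}$ or supported inside one quadruple. It follows that a block needs no terms of its own if it receives a value in its window. Otherwise it needs at least $K$ terms, one in each quadruple.

*Upper bound.* By (a) and (d), an idle node needs no terms. We claim that an active node $g$ with argument $w$ needs at most $g(w)$ terms. For a successful test, retain its term and use (d). For an internal node, make the minimizing choice in Definition 1, and use (b) or (c) and induction. Hence $B^*\le f(0)$.

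*Lower bound.* Fix a synopsis with error at most $\delta$. We claim that if $g$ is active with argument $w$, then at least $g^K(w)$ retained terms are supported in $I_g$.

An active test is not idle. By (d), if it drops its term, or if $w\notin[a,a']$, then one of its blocks contains at least $K$ retained terms. Otherwise it retains its own term and $g^K(w)=1$. For internal nodes the claim follows by induction from (b) and (c). Hence $B^*\ge f^K(0)$. ∎

### 4.3 Reading the incoming value

A complete tree of forks can deliver any chosen subset sum to any one chosen leaf.

**Lemma 5** *Let $\Sigma$ be the set of subset sums of nonnegative integers $c_1,\dots,c_t$. Let $g_k$, $0\le k<2^t$, be programs. By placing $t$ levels of forks above translates of the $g_k$, one obtains a program $f$, their* cube*, such that for every $w$:*

1. $f(w)\ge\sum_k\min_{z\in\Sigma}g_k(w+z)$;
2. *for every $k$ and every $z\in\Sigma$,* $\ f(w)\le t+g_k(w+z)+\sum_{k'\ne k}\max_{z'\in\Sigma}g_{k'}(w+z')$;
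3. *if $g_k^K=g_k$ on $w+\Sigma$ for all $k$, then $f^K(w)=f(w)$.*

**Proof.** Use the constant $c_i$ at every fork of the $i$th level. Let $o_k$ be the sum of $c_i$ over the levels at which the path to leaf $k$ goes left. Place $v\mapsto g_k(v+o_k)$ at leaf $k$. Unfolding the forks gives
$$f(w)=\min_\Theta\Big(|\Theta|+\sum_kg_k\big(w+z_k(\Theta)\big)\Big),$$
where $\Theta$ is the set of forks that take their second alternative.

The sum $z_k(\Theta)$ includes $c_i$ exactly when, on level $i$, the path to $k$ goes right at a fork in $\Theta$ or left at a fork outside $\Theta$. Thus $z_k(\Theta)\in\Sigma$ always. For a given $k$, every $z\in\Sigma$ is attained by some $\Theta$ contained in the path to $k$. This proves parts 1 and 2. The same formula expresses $f^K$ in terms of the $g_k^K$, which proves part 3. ∎

Fix $r\ge1$, and let $Q=2^{r+1}$ and $\Delta=\{0,\dots,2^r-1\}$. Write $(\cdots)_Q$ for the integer with the listed base-$Q$ digits, most significant first.

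The next lemma is the main gadget. It processes $2sr$ bits in depth about $sr$. In each group of $r$ levels, the position in the tree identifies one digit, while the retained terms cancel the next digit. All positions but one exit at constant cost.

**Lemma 6** *For every $S\subseteq\Delta^s$ there is a program $\rho_S$, of depth at most $s(r+2)$ and magnitude $O(Q^{2s})$, with the following property. For all $d,e\in\Delta^s$ and $w=(d_1,e_1,\dots,d_s,e_s)_Q$,*
$$\rho_S(w)\le1+s\,2^{r+2}\ \text{ if }d\in S,\qquad\rho_S(w)=\infty\ \text{ if }d\notin S.$$

**Proof.** For $s=0$ we have $w=0$. Take $\mathrm{test}[0,0]$ if $S$ is nonempty and $\mathrm{test}[1,1]$ otherwise.

Let $s\ge1$ and $U=Q^{2s-2}$. For $k\in\Delta$, put $S_k=\{d':(k,d')\in S\}$ and $\tau_k=(kQ+2^r-1)U$. Define
$$\begin{aligned}
\mathrm{exit}_k&=\mathrm{or}\big(\mathrm{test}[-1,\,kQU-1],\ \mathrm{test}[(k+1)QU,\,Q^2U]\big),\\
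\mathrm{next}_k(v)&=\mathrm{test}[\tau_k,\,\tau_k+U-1](v)+\rho_{S_k}(v-\tau_k),\\
g_k&=\mathrm{or}(\mathrm{exit}_k,\mathrm{next}_k).
\end{aligned}$$
Let $\rho_S$ be the cube of the $g_k$ with constants $U,2U,\dots,2^{r-1}U$. This step adds at most $r+2$ to the depth and $O(Q^{2s})$ to the magnitude. The additions to the magnitude form a geometric series in $s$.

Write $w=d_1QU+e_1U+w'$ with $0\le w'<U$. The cube evaluates the $g_k$ at points
$$v=d_1QU+(e_1+z)U+w',\qquad z\in\Delta.$$
Since $e_1+z<Q$, every such point satisfies $d_1QU\le v<(d_1+1)QU$.

For $k\ne d_1$, one of the tests in $\mathrm{exit}_k$ succeeds. So $g_k(v)\le2$ for every $z$.

For $k=d_1$, both of those tests fail. The range test in $\mathrm{next}_k$ succeeds exactly when $z=2^r-1-e_1$, and then $v-\tau_k=w'$. So $\min_zg_{d_1}(v)=2+\rho_{S_{d_1}}(w')$.

Lemma 5 now gives
$$\rho_{S_{d_1}}(w')\ \le\ \rho_S(w)\ \le\ r+2^{r+1}+\rho_{S_{d_1}}(w').$$
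Since $r+2^{r+1}\le2^{r+2}$, the induction is complete. ∎

### 4.4 The reduction

Fix $0<\beta\le2/3$. Take an instance of Problem 2 with $n$ sufficiently large and $\sigma\ge2$. By Spira's theorem [13], a formula of size $\sigma$ can be converted in polynomial time into an equivalent one of depth $h_0=O(\log\sigma)$, with binary AND/OR gates and negations only at the leaves. Assume $\Phi$ has this form.

Let $O^*$ hide factors $\sigma^{O(1)}2^{O(\sqrt{\log n})}$, with constants depending on $\beta$. Put
$$r=\big\lfloor\sqrt{(\beta/2)\log n}\,\big\rfloor,\qquad m=2^{r^2}.$$
Then $m\le n^{\beta/2}\le n^{1/3}$ and $n^{\beta/2}=O^*(m)$.

**One Cell.** Split $X$ and $Y$ into groups of $m$ strings, repeating strings if necessary. A *cell* is a pair of groups, one from each list. Index the strings in each group by $\Delta^r$. Encode a pair of indices $x,y\in\Delta^r$ by
$$w(x,y)=(0,x_1,y_1,\dots,x_r,y_r,0)_Q=Q\cdot(x_1,y_1,\dots,x_r,y_r)_Q .$$
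The set $\Omega$ of these codes is exactly the set of subset sums of the $2r^2$ numbers
$$2^iQ^j,\qquad0\le i<r,\quad1\le j\le2r.\tag{5}$$

Within a cell, each leaf of $\Phi$ is a predicate of $x$ alone or of $y$ alone.

- For a predicate of $x$, use Lemma 6 with $s=r$, $d=x$ and $e=y$, and scale the program by $Q$.
- For a predicate of $y$, use Lemma 6 with $s=r+1$, $d=(0,y)$ and $e=(x,0)$.

Replace the AND gates of $\Phi$ by sums and its OR gates by or-gates. The resulting program $F$ has depth at most $h_0+(r+1)(r+2)$. Its value at $w(x,y)$ is $\infty$ if the indexed pair falsifies $\Phi$. If the pair satisfies $\Phi$, the value is at most
$$C=2^{h_0}\big(2+(r+1)2^{r+2}\big).$$

Let $P$ be the least power of 2 that is at least $n/m^3$. Let $D$ be the least power of 2 with
$$D>C+1+2r^2+\log P.$$
Then $D=O^*(1)$. Let $E$ be a balanced sum of $D$ copies of $\mathrm{test}[0,Q^{2r+1}]$, so that $E=D$ on $\Omega$.

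The program of the cell is $G=\mathrm{or}(E,F)$. At the code of a falsifying pair it equals $D$. At the code of a satisfying pair it is at most $C+1<D$.

**One Signal.** Take a *batch* of $Pm^2$ cells and divide it into $P$ sets of $m^2=2^{2r^2}$ cells. For each set, form the cube of its cell programs with the constants (5). Join the $P$ cubes by a complete tree of or-gates, and call the result $f$.

If no cell of the batch contains a satisfying pair, Lemma 5(1) gives $f(0)\ge m^2D$. If some cell does, Lemma 5(2) gives
$$f(0)\le\log P+2r^2+(C+1)+(m^2-1)D<m^2D.$$
In either case, the leftmost cube shows that $f(0)\le2r^2+m^2D\le2m^2D$.

The depth of $f$ is at most
$$h=\log P+2r^2+1+\log D+h_0+(r+1)(r+2).$$
Since $n\le Pm^3<2n$, we have $n\le2^h=O^*(n)$. The magnitude of $f$ is $O(Q^{2r+2})\le n^{2/3+o(1)}$.

Let $K$ be the least power of 2 that is at least $(2D)^{1/\beta}$, and apply Lemma 4. Every cell program satisfies $G\le D\le K$ on $\Omega$, so $G^K=G$ there by (4). By Lemma 5(3), each cube has the same value at 0 under both test costs. Hence $f^K(0)=f(0)$, and so $B^*=f(0)$. We conclude that
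$$B^*<m^2D\iff\text{the batch contains a satisfying pair}.\tag{6}$$

The signal has length $N=2^{h+3}K=O^*(n)$. It can be built in $O^*(n)$ time by following the constructions above. Moreover,
$$N^\beta\ge n^\beta K^\beta\ge2m^2D\ge B^*.$$
Its entries and $\delta$ have absolute value at most $n^{2/3+o(1)}\log N$, which is at most $N$ for large $n$.

**Putting Things Together.** There are $O(n^2/m^2)$ cells, and a batch holds $Pm^2\ge n/m$ of them. So $O(n/m)$ batches suffice, with cells repeated to fill the last one.

Suppose $B^*$ can be computed for these signals in $O(N^{1+\beta/2-\varepsilon})$ time. Then each batch costs $O^*(n+mn^{1-\varepsilon})$, and the total is
$$O^*\big(n^{2-\beta/2}+n^{2-\varepsilon}\big).$$
If the algorithm is randomized, repeat it $O(\log n)$ times per batch. We have proved the following.

**Theorem 3** *Let $0<\beta\le2/3$ and $\varepsilon>0$. Consider the instances of Problem 1 in which $\pi\equiv1$, the entries of $\mathbf A$ and $\delta$ are integers of absolute value at most $N$, and $B^*\le N^\beta$. If $B^*$ can be computed on these instances in $O(N^{1+\beta/2-\varepsilon})$ time, then Formula-Pair can be solved in $n^{2-\min\{\varepsilon,\beta/2\}+o(1)}\sigma^{O(1)}$ time.*

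For $\beta>2/3$, the instances with $B^*\le N^\beta$ include those for $\beta=2/3$. So, under the Formula-Pair hypothesis, Theorems 2 and 3 show that the exponent is exactly $1+\min\{\beta/2,1/3\}$ for all $0<\beta\le1$.

## 5 Extensions

Both bounds carry over to the budgeted problem studied in [5, 6, 9].

**Problem 3** *Given $\mathbf A$, $\pi$ and $B\le N$, find $\Lambda$ with $|\Lambda|\le B$ that minimizes $\max_j\pi[j]\,|\mathbf R[j]-\mathbf A[j]|$.*

Suppose the entries of $\mathbf A$, and the numerators and denominators of the $\pi[j]$, are integers of absolute value at most $H$. Every entry of a synopsis is then a multiple of $1/N$. So two distinct attainable errors differ by at least $1/(NH^2)$. The empty synopsis has error at most $H^2$.

First test $\delta=0$. If it is not attainable with $B$ terms, bisect $[0,H^2]$, keeping the lower end infeasible and the upper end feasible. Each step uses the faster of Theorem 1 and the capped algorithm of Section 3.2. After $O(\log(NH))$ steps the interval is shorter than $1/(NH^2)$. It contains both the optimal error and the error of the synopsis found at its upper end, so these two errors are equal.

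For the lower bound, give the signals of Section 4.4 the budget $B=m^2D-1\le N^\beta$. By (6), the optimal error is at most $\delta$ exactly when the batch contains a satisfying pair.

**Theorem 4** *For inputs bounded by $H$ as above, Problem 3 can be solved deterministically in time*
$$O\big(N\cdot\min\{\sqrt{B\log B},\,N^{1/3}\}\cdot\log(NH)\big).$$
*Under the Formula-Pair hypothesis, for $0<\beta\le2/3$ and $\varepsilon>0$, no algorithm solves the instances with $B\le N^\beta$ in $O(N^{1+\beta/2-\varepsilon})$ time, even when $\pi\equiv1$ and $H=N$.*

## 6 Concluding Remarks

For squared error, uniform importance makes the problem easy, because Parseval's theorem applies. For maximum error, under the Formula-Pair hypothesis, uniform and arbitrary importances have the same exponent. That exponent is determined by the size of the synopsis. We leave two questions open.

**Problem 4** *Can the time bound of Theorem 2 be attained in near-linear space?*

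Our algorithms store their tables and search states, so their space can be as large as their time. The quadratic algorithm of [6] needs only linear space.

**Problem 5** *Is there a polynomially superlinear conditional lower bound for the weighted squared-error problem of [11] when $B=N^{o(1)}$?*

Neither of our main tools applies directly. Lemma 3 uses the integrality of the costs. Lemma 4 uses whole intervals of incoming values on which a block costs nothing, and squared error has no such intervals.
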